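# On the Safe Side of the Edge: The Large Deviations Exponent Bounds the Outage Probability of I.I.D. Rayleigh MIMO Channels of Every Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Coulomb gas method gives the exponent $\mathcal S(r)$ with which the outage probability of an i.i.d. complex Rayleigh MIMO channel decays as the number of antennas $N$ tends to infinity. This limit is shown to be a guarantee as well. The outage probability is at most $e^{-N^2\mathcal S(r)}$, with no constant and no error term, for every array size, every signal to noise ratio (SNR), and every rate per antenna $r$ below the large-system ergodic rate. The proof writes the gap between the finite and limiting log-Laplace transforms as an integral of squares. The transform inequality extends to one-sided correlation when the Laplace parameter is a positive integer or at least the number of uncorrelated antennas. Three further results are proved for the i.i.d. channel. The normalized transforms of two arrays of the same shape are ordered by size at all SNRs exactly when the diversity–multiplexing tradeoff permits it. The gap to the limit has a bound that is independent of size and rate. Finally, the Gaussian exponent gives a valid outage bound at all sizes and all such rates if and only if the SNR does not exceed an explicit threshold, which is infinite for square arrays.

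## I. Introduction

Multi-antenna links are usually analyzed in the limit of infinitely many antennas, and the resulting formulas are then applied to arrays with only a few. Consider the channel $\mathbf y=\mathbf H\mathbf x+\mathbf z$ with isotropic Gaussian input [1]. The $M\times N$ matrix $\mathbf H$ has independent $\mathcal{CN}(0,1/N)$ entries, and $\beta=M/N\ge1$. The case $\beta<1$ reduces to this one by transposition and a rescaling of the SNR $\rho$. The mutual information, in nats, is

$$I_N=\log\det(\mathbf I+\rho\,\mathbf H^\dagger\mathbf H).\tag{1}$$

For slow fading the figure of merit is the outage probability $P_{\rm out}(r)=\mathbb P(I_N\le Nr)$.

For large $N$, the variable $I_N$ is approximately Gaussian, with mean $Nr_{\rm erg}$ and a variance $v_{\rm erg}$ that does not depend on $N$ [2], [3]. This suggests $\log P_{\rm out}(r)\approx-N^2\mathcal G(r)$, where

$$\mathcal G(r)=\frac{(r-r_{\rm erg})^2}{2v_{\rm erg}}.\tag{2}$$

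For fixed $N$ and large $\rho$, the diversity–multiplexing tradeoff (DMT) of Zheng and Tse [4] applies instead.

Kazakopoulos, Mertikopoulos, Moustakas and Caire [5] connected the two regimes. They treated the eigenvalues of $\mathbf H^\dagger\mathbf H$ as a Coulomb gas and computed the exponent $\mathcal S(r)=-\lim N^{-2}\log P_{\rm out}(r)$. The underlying large deviation principle is due to Hiai and Petz [6]. The simulations in [5] show that the asymptotic result is accurate even for $2\times2$ arrays. They also show that the Gaussian approximation errs on the safe side for small square arrays at moderate SNR, and on the unsafe side for $\beta=2$ at high SNR. The authors relate this to the sign of $\mathcal S'''(r_{\rm erg})$.

Later work on finite arrays has followed two routes. Chen and McKay [7] characterized the Laplace transform of $I_N$ exactly through a Painlevé V equation. From it, Li, McKay and Chen [8] derived cumulant expansions and tail approximations. These expansions carry no one-sided guarantee at a given $N$. Concentration of measure [9], [10] does give guarantees, but not with the true exponent. For example, the Gaussian concentration inequality has $\rho/2$ in place of $v_{\rm erg}$, whereas $v_{\rm erg}$ grows only like $\frac12\log\rho$ for square arrays.

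This leaves a basic question: *on which side of the Coulomb gas limit does a finite array lie?* For sums of i.i.d. variables, the Cramér exponent bounds the tail at every sample size, because the Laplace transform factorizes. The transform of $I_N$ has no such factorization.

We prove that the conclusion holds nevertheless. For all $M\ge N\ge1$, $\rho>0$ and $0<r<r_{\rm erg}$,

$$P_{\rm out}(r)\le e^{-N^2\mathcal S(r)}.\tag{3}$$

We also compare finite arrays with one another and bound their distance from the limit. We then determine when $\mathcal S$ may be replaced by $\mathcal G$ in (3). This is allowed for all sizes and all $r<r_{\rm erg}$ precisely when $\rho\le\rho_*(\beta)$, where

$$\rho_*(\beta)=\frac1{\beta-1}\left[\left(\frac{\sqrt\beta+1}{\sqrt\beta-1}\right)^{1/3}+\left(\frac{\sqrt\beta-1}{\sqrt\beta+1}\right)^{1/3}\right],\qquad\rho_*(1)=\infty.\tag{4}$$

The bounds concern exponents. The corresponding statement with the Gaussian $Q$-function is false, as we show in Section IV.

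The proof of (3) starts from the standard loop equation of the gas [11]. Combining loop equations with positivity is the idea of the matrix bootstrap [12], [13]. What we add is a choice of evaluation points at which all unwanted linear terms vanish, so that the finite-size correction becomes an exact sum of squares. The comparison between sizes comes from a maximum principle for the equation of [7].

### A. Outline

Section II develops the tools. Section II-A introduces the tilted gas, and Section II-B proves the sum of squares formula. Section II-C solves the limiting problem in closed form, and Section II-D prepares the maximum principle. The main results are in Section III, and Section IV examines limiting cases. The three lemmas of Section II are proved in Appendices A–C.

## II. Methodology

### A. The Tilted Coulomb Gas

The eigenvalues of $\mathbf H^\dagger\mathbf H$ have a joint density proportional to

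$$\prod_{i<j}(\lambda_i-\lambda_j)^2\prod_{i=1}^N\lambda_i^{M-N}e^{-N\lambda_i}.\tag{5}$$

In Sections II-A to II-C we allow $M=\beta N$ to be any real number with $M\ge N$. The energy of a probability measure $\mu$ on $[0,\infty)$ is

$$\mathcal E[\mu]=\int\big(x-(\beta-1)\log x\big)\,d\mu(x)-\iint\log|x-x'|\,d\mu(x)\,d\mu(x').\tag{6}$$

Let $\mathcal E_0$ be its minimum, and let $\mathcal E_1(r)$ be its minimum subject to $\int\log(1+\rho x)\,d\mu=r$. The exponent of [5] is $\mathcal S(r)=\mathcal E_1(r)-\mathcal E_0$.

We treat several SNRs at once, since this will cover correlated channels.

**Definition 1.** A *rate potential* is a function

$$f(x)=\sum_{l=1}^L\kappa_l\log(1+x/z_l),\qquad\kappa_l>0,\quad0<z_1<\dots<z_L.\tag{7}$$

We write $\mathbb E_f$ for expectation under (5) reweighted by $e^{-N\sum_if(\lambda_i)}$, and we set

$$\Lambda_N[f]=\frac1{N^2}\log\mathbb E\,e^{-N\sum_if(\lambda_i)},\qquad\Lambda[f]=\mathcal E_0-\min_\mu\Big\{\mathcal E[\mu]+\int f\,d\mu\Big\}.\tag{8}$$

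We use the following consequences of [6, Sec. 5.5]. The minimum in (8) is attained at a unique measure $\mu_f$. As $N\to\infty$ with $\beta$ fixed, $\Lambda_N[f]\to\Lambda[f]$. In the same limit, the empirical eigenvalue distribution under the reweighted law converges weakly in probability to $\mu_f$.

For $y>0$ define

$$n_N(y)=\frac1N\sum_i\frac{\lambda_i}{y+\lambda_i},\qquad n(y)=\int\frac{x}{y+x}\,d\mu_f(x).\tag{9}$$

Both lie in $(0,1)$. Our central objects are the *slopes*

$$D_N[f]=\sum_l\kappa_l\,\mathbb E_f\,n_N(z_l),\qquad D[f]=\sum_l\kappa_l\,n(z_l).$$

They measure how fast the Laplace transform decays with the SNR on a logarithmic scale.

**Lemma 2 (Loop equation).** *Let $f$ be a rate potential.*

*(a) For every $y>0$ different from the $z_l$,*

$$\mathbb E_f\big[(1-n_N(y))(\beta-n_N(y))\big]=y\,\mathbb E_fn_N(y)+\sum_l\frac{\kappa_ly}{y-z_l}\,\mathbb E_f\big[n_N(z_l)-n_N(y)\big].\tag{10}$$

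*The same identity holds with $n$ in place of $n_N$.*

*(b) We have $\mathbb E_f[N^{-1}\sum_i\lambda_i]\le\beta$, and hence $D_N[f]\le\beta\sum_l\kappa_l/z_l$.*

*(c) With $f_t(x)=f(tx)$,*

$$\Lambda_N[f]=-\int_0^1D_N[f_t]\,\frac{dt}t,\qquad\Lambda[f]=-\int_0^1D[f_t]\,\frac{dt}t.\tag{11}$$

The proof is in Appendix A.

### B. The Finite-Size Correction as a Sum of Squares

**Proposition 3 (Sum of squares).** *For every rate potential $f$ there are points $z_1<y_1<z_2<\dots<z_L<y_L$ and weights $w_j>0$, depending only on $f$ and $\beta$, such that for every $N$*

$$D_N[f]-D[f]=\sum_{j=1}^L\frac{w_j}{y_j}\,\mathbb E_f\big[(n_N(y_j)-n(y_j))^2\big]>0.\tag{12}$$

*Consequently $\Lambda_N[f]<\Lambda[f]$.*

*Proof.* Put $\delta(y)=\mathbb E_fn_N(y)-n(y)$. Subtracting the two versions of (10) gives

$$\mathbb E_f\big[(n_N(y)-n(y))^2\big]=\Phi(y)\,\delta(y)+y\sum_l\frac{\kappa_l\,\delta(z_l)}{y-z_l},\tag{13}$$

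where

$$\Phi(y)=1+\beta+y-2n(y)-\sum_l\frac{\kappa_ly}{y-z_l}.$$

The function $\Phi$ is continuous away from the $z_l$. It tends to $-\infty$ as $y\downarrow z_l$, and to $+\infty$ as $y\uparrow z_l$ or $y\to\infty$. It therefore has a zero $y_j$ in each interval $(z_j,z_{j+1})$, where $z_{L+1}=\infty$. At these points the unknown $\delta(y)$ drops out of (13).

Define $w_j$ by the partial fraction expansion

$$\prod_{l=1}^L\frac{x-z_l}{x-y_l}=1+\sum_j\frac{w_j}{x-y_j},\qquad w_j=\frac{\prod_l(y_j-z_l)}{\prod_{i\ne j}(y_j-y_i)}.$$

The numerator and the denominator of $w_j$ each have $L-j$ negative factors, so $w_j>0$. Setting $x=z_l$ shows that $\sum_jw_j/(y_j-z_l)=1$ for every $l$.

Now evaluate (13) at $y_j$, multiply by $w_j/y_j$, and sum over $j$. The right side becomes $\sum_l\kappa_l\delta(z_l)=D_N[f]-D[f]$. This proves (12), with strict inequality because $n_N(y_j)$ is not almost surely constant. Applying (12) to each $f_t$ in (11) gives the last claim. ∎

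### C. Solving the Limiting Equation

We now specialize to $f(x)=\kappa\log(1+\rho x)$ and put $z=1/\rho$. Thus

$$\Lambda_N(\kappa,\rho)=N^{-2}\log\mathbb E\,e^{-\kappa NI_N},\qquad D_N=-\rho\,\partial_\rho\Lambda_N,\qquad D=-\rho\,\partial_\rho\Lambda.$$

The Lagrange multiplier $k$ of [5] is $-\kappa$. In terms of

$$F(u,y)=\kappa u+\frac{y-z}y\big[(1-u)(\beta-u)-yu\big],\tag{14}$$

equation (10) says that, for all $y>z$,

$$D_N=\mathbb E_f\,F(n_N(y),y),\qquad D=F(n(y),y).\tag{15}$$

The second identity determines the limit completely.

**Lemma 4 (Closed form).** *For $\kappa\ge0$ and $\rho>0$, the system*

$$A(1+B+C)=\rho,\qquad B(1+A+C)=\beta\rho,\qquad C(1+A+B)=\kappa\rho\tag{16}$$

*has a unique solution with $A,B>0$ and $C\ge0$, and this solution is smooth in $(\kappa,\rho)$. As $\kappa$ increases, $C$ increases from $0$ to $\infty$, and $(1+C)A$ and $(1+C)B$ increase.*

*Put $U=1+A+B+C$ and $\ell(A,B)=\log\frac{(1+A)(1+B)}{1+A+B}$. Then, for $\kappa>0$,*

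$$D=z^2ABC\,U,\qquad-\partial_zD=zABC,\tag{17}$$

$$r(\kappa):=-\partial_\kappa\Lambda=\log(1+B)+\beta\log(1+A)-zAB-\kappa\,\ell(A,B),\tag{18}$$

$$v(\kappa):=\partial_\kappa^2\Lambda=\ell(A,B),\tag{19}$$

$$\begin{aligned}\Lambda={}&-\beta\kappa\log(1+A)-\kappa\log(1+B)-\beta\log(1+C)\\&+\tfrac12\big[\ell(B,C)+\beta^2\ell(A,C)+\kappa^2\ell(A,B)\big]+\tfrac12z^2ABC\,(1+3U).\end{aligned}\tag{20}$$

The proof is in Appendix B. The lemma is a reparametrization of the solution found in [5]. Up to signs, (16) is the parametrization that Arquès used to count hypermaps [14].

At $\kappa=0$, (18) and (19) are the usual formulas for $r_{\rm erg}$ and $v_{\rm erg}$. As $\kappa\to\infty$, we have $A,B=O(1/C)$, $\kappa=O(C)$ and $\ell(A,B)\le AB$. Hence $v(\kappa)\to0$, and $r(\kappa)$ decreases strictly from $r_{\rm erg}$ to $0$.

By (8), $-\int\log(1+\rho x)\,d\mu_f$ is a subgradient of $\Lambda$ in $\kappa$. So $\mu_f$ has rate $r(\kappa)$, and it minimizes $\mathcal E$ at that rate. At $r=r(\kappa)$ we therefore have

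$$\mathcal S(r)=-\kappa r-\Lambda(\kappa,\rho),\qquad\mathcal S'(r)=-\kappa,\qquad\mathcal S''(r)=1/v(\kappa).\tag{21}$$

### D. A Differential Equation for the Slope

From here on $M$ is an integer. In this subsection $\kappa>0$ is fixed, and primes on $D_N$ and $D$ denote derivatives in $z$. Set

$$p_N=-D_N',\qquad p=-D',$$

$$W(q)=q(q+1)(q+\beta)(q+\kappa),\qquad K(q)=(z+1+\beta+\kappa)q+2q^2.$$

We use the following result of Chen and McKay [7] (see also [8]). As a function of $x=N/\rho$, the quantity $\sigma=x\,\partial_x\log\mathbb E\,e^{-sI_N}$ satisfies

$$(x\sigma_{xx})^2=\big[x\sigma_x-\sigma+(M+N-s)\sigma_x\big]^2-4(x\sigma_x-\sigma+MN)(\sigma_x^2-s\sigma_x).$$

Substituting $s=\kappa N$, $x=Nz$ and $\sigma=N^2D_N$, and rearranging, gives

$$(zD_N''/N)^2=\big(D_N+K(p_N)\big)^2-4W(p_N).\tag{22}$$

The boundary value at infinite SNR is supplied by the DMT, through

$$d_N(\kappa)=\min_{q\in\{0,\frac1N,\frac2N,\dots,1\}}\big[(1-q)(\beta-q)+\kappa q\big].\tag{23}$$

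Let $d_\infty(\kappa)$ be the same minimum taken over all $q\in[0,1]$.

**Lemma 5 (Convexity and boundary values).**

*(a) The limiting slope satisfies*

$$D=2\sqrt{W(p)}-K(p),\qquad D''>0,\qquad(zD'')^2\le\sqrt{W(p)}.\tag{24}$$

*(b) For all $z>0$ we have $p_N>0$, $D_N''>0$, and*

$$D_N=\sqrt{4W(p_N)+(zD_N''/N)^2}-K(p_N).\tag{25}$$

*(c) As $z\to\infty$, both $D_N$ and $D$ tend to $0$. As $z\to0$, they tend to $d_N(\kappa)$ and $d_\infty(\kappa)$, respectively.*

The proof is in Appendix C. The convexity in (b) is deduced from Proposition 3. It makes the right side of (25) increasing in $D_N''$, which is what a maximum principle requires.

## III. Bounds at Every Array Size

### A. The Outage Probability

**Theorem 6.** *Consider the i.i.d. channel (1) with any $M\ge N\ge1$ and $\rho>0$. For $\kappa>0$ and $0<r<r_{\rm erg}$,*

$$\mathbb E\,e^{-\kappa NI_N}<e^{N^2\Lambda(\kappa,\rho)},\qquad P_{\rm out}(r)<e^{-N^2\mathcal S(r)}.\tag{26}$$

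*Moreover, $\mathcal S(r)$ is both the limit and the infimum of $-N^{-2}\log P_{\rm out}(r)$ over arrays of ratio $\beta$.*

*Proof.* The first inequality is Proposition 3. For the second, choose $\kappa$ with $r(\kappa)=r$. Markov's inequality gives $P_{\rm out}(r)\le e^{N^2\kappa r}\,\mathbb E\,e^{-\kappa NI_N}$, and (21) completes the bound.

On $\kappa>0$, the functions $\Lambda_N$ converge to the smooth, strictly convex function $\Lambda$. The usual change of measure argument [15, Sec. 2.3] therefore gives $-N^{-2}\log P_{\rm out}(r)\to\mathcal S(r)$. By (26), this limit is the infimum. ∎

The freedom to take $L>1$ in Proposition 3 gives a version for correlated antennas. Let $M,N\ge1$ be arbitrary, and let $\mathbf T\ne0$ be an $M\times M$ positive semidefinite matrix. For $k\ge1$ put

$$I^{(k)}=\log\det\big(\mathbf I+\rho\,\mathbf H_k^\dagger(\mathbf T\otimes\mathbf I_k)\mathbf H_k\big),$$

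where $\mathbf H_k$ is $kM\times kN$ with independent $\mathcal{CN}(0,1/(kN))$ entries. Thus $I^{(1)}$ belongs to the actual channel, and $k\to\infty$ is its large-system limit.

**Corollary 7 (One-sided correlation).** *Let $s$ be a positive integer or a real number with $s\ge N$. Then $\Gamma(s)=\lim_kk^{-2}\log\mathbb E\,e^{-ksI^{(k)}}$ exists, and for every $R$*

$$\mathbb E\,e^{-sI^{(1)}}<e^{\Gamma(s)},\qquad\mathbb P(I^{(1)}\le R)<e^{sR+\Gamma(s)}.$$

*Proof.* For such $s$ there is an $N\times N$ complex Wishart matrix $\mathbf Y$ with $s$ degrees of freedom. It satisfies $\mathbb E\,e^{-\operatorname{tr}\mathbf X\mathbf Y}=\det(\mathbf I+\mathbf X)^{-s}$ for $\mathbf X\succeq0$. Take $\mathbf X=\rho\mathbf H_1^\dagger\mathbf T\mathbf H_1$ and average over $\mathbf H_1$ first. With $t_l$ the eigenvalues of $\mathbf T$, this gives

$$\mathbb E\,e^{-sI^{(1)}}=\mathbb E\prod_l\det(\mathbf I+\rho t_l\mathbf Y/N)^{-1}.$$

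Let $N'=\min(N,s)$, which is an integer, and let $M'=\max(N,s)$. The nonzero eigenvalues of $\mathbf Y/N'$ have the law (5) with parameters $M'$ and $N'$. So the last expectation equals $\exp(N'^2\Lambda_{N'}[f])$ for the rate potential

$$f(x)=\frac1{N'}\sum_l\log(1+\rho t_lN'x/N).$$

Passing from $1$ to $k$ multiplies $N'$ by $k$ and leaves $f$ and $M'/N'$ unchanged. Hence $\Gamma(s)=N'^2\Lambda[f]$. Proposition 3 and Markov's inequality finish the proof. ∎

The rest of the paper concerns the i.i.d. channel.

### B. Comparison of Two Finite Arrays

In view of Theorem 6, one might expect $\Lambda_N$ to increase with $N$. This can fail, but the only obstruction is the one visible at infinite SNR.

**Theorem 8.** *Consider two arrays with the same ratio $\beta$ and with $N_1<N_2$, and let $\kappa>0$. Then*

$$\Lambda_{N_1}(\kappa,\rho)<\Lambda_{N_2}(\kappa,\rho)\quad\text{for all }\rho>0\tag{27}$$

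*if and only if $d_{N_1}(\kappa)\ge d_{N_2}(\kappa)$. In that case also $D_{N_1}>D_{N_2}$ for all $\rho$. In particular, (27) holds for every $\kappa>0$ when $N_1$ divides $N_2$.*

*Proof.* By (11) and Lemma 5(c), $\Lambda_N/\log\rho\to-d_N(\kappa)$ as $\rho\to\infty$. So the condition is necessary.

Assume the condition, and let $h=D_{N_1}-D_{N_2}$, regarded as a function of $z$. Then $h(0+)\ge0$ and $h(\infty)=0$. Suppose that $h\le0$ somewhere. Then $h$ attains its minimum at some $z_0\in(0,\infty)$, and $h(z_0)\le0$.

At $z_0$ we have $p_{N_1}=p_{N_2}$ and $D_{N_1}''\ge D_{N_2}''>0$. Since $N_1<N_2$, it follows that $D_{N_1}''/N_1>D_{N_2}''/N_2>0$. Equation (25) then gives $h(z_0)>0$, a contradiction. Hence $h>0$ everywhere, and (11) gives (27).

If $N_1$ divides $N_2$, the grid in (23) for $N_1$ is contained in the grid for $N_2$, so the condition holds. ∎

The condition is a real restriction. For $\beta=\kappa=1$ we have $d_2=3/4<7/9=d_3$, so the order of the $2\times2$ and $3\times3$ arrays is reversed at high SNR.

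### C. The Size of the Gap

The next result helps explain the accuracy observed in [5] for small arrays.

**Theorem 9.** *For all $M\ge N\ge1$ and $\kappa,\rho>0$,*

$$0<N^2(D_N-D)\le\min\Big\{\frac14,\ \frac4{27}\beta\rho^2\Big\},\tag{28}$$

*and consequently*

$$(1+2\beta\rho^2)^{-1/8}\,e^{N^2\Lambda(\kappa,\rho)}\le\mathbb E\,e^{-\kappa NI_N}<e^{N^2\Lambda(\kappa,\rho)}.\tag{29}$$

*Proof.* Positivity is Proposition 3.

We next prove the bound $1/4$. The quadratic in (23) has leading coefficient one, so $d_N-d_\infty\le1/(4N^2)$. By Lemma 5(c), it remains to consider an interior maximum of $D_N-D$ in $z$. At such a point $p_N=p$ and $0<D_N''\le D''$. Equations (24) and (25) then give

$$D_N-D\le\sqrt{4W(p)+(zD''/N)^2}-2\sqrt{W(p)}\le\frac{(zD'')^2}{4N^2\sqrt{W(p)}}\le\frac1{4N^2}.$$

For the other bound, let $\bar n(y)=\mathbb E_fn_N(y)$. The function $\partial_uF(\bar n(y),y)$ tends to $\kappa$ as $y\downarrow z$ and to $-\infty$ as $y\to\infty$. Choose $y>z$ at which it vanishes. Then $\bar n(y)$ minimizes the convex quadratic $F(\cdot,y)$, so $F(\bar n(y),y)\le F(n(y),y)=D$. By (15),

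$$D_N-D\le\frac{y-z}y\operatorname{Var}_fn_N(y).$$

Pass to the variables $\tau_i=\log\lambda_i$ on the convex set $\tau_1<\dots<\tau_N$. The functions $-\log(e^{\tau_j}-e^{\tau_i})$ and $\log(1+\rho e^{\tau_i})$ are convex there. So the tilted density has the form $e^{-V}$ with $\nabla^2V\succeq\operatorname{diag}(N\lambda_i)$. The Brascamp–Lieb inequality [16] states that $\operatorname{Var}g\le\mathbb E[\nabla g^T(\nabla^2V)^{-1}\nabla g]$. Together with Lemma 2(b), it gives

$$\operatorname{Var}_fn_N(y)\le\frac1{N^3}\,\mathbb E_f\sum_i\frac{y^2\lambda_i}{(y+\lambda_i)^4}\le\frac\beta{N^2y^2}.$$

Since $(y-z)/y^3\le4/(27z^2)$, this proves (28).

Finally, put $\xi=16\beta\rho^2/27$. By (11) and (28),

$$N^2(\Lambda-\Lambda_N)\le\frac18\int_0^\xi\min(1,t)\,\frac{dt}t\le\frac18\log(1+e\xi)\le\frac18\log(1+2\beta\rho^2).\qquad∎$$

As an illustration, take $M=N=\kappa=\rho=1$. Then $A=B=C=\frac12$, and (20) gives $\Lambda\approx-0.508$. The exact value is $\Lambda_1=\log\int_0^\infty e^{-x}(1+x)^{-1}dx\approx-0.517$.

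### D. When the Gaussian Exponent Is Safe

**Theorem 10.** *Fix a rational $\beta\ge1$ and $\rho>0$. For arrays of ratio $\beta$, consider the inequality*

$$P_{\rm out}(r)\le\exp\Big(-\frac{N^2(r-r_{\rm erg})^2}{2v_{\rm erg}}\Big).\tag{30}$$

*(i) If $\rho\le\rho_*(\beta)$, then (30) holds for every size and every $r\in(0,r_{\rm erg})$. This includes all square arrays at all SNRs.*

*(ii) If $\rho>\rho_*(\beta)$, then $\mathcal S=\mathcal G$ at exactly one rate $r_\times\in(0,r_{\rm erg})$. For $0<r\le r_\times$, (30) holds for every size. For each $r\in(r_\times,r_{\rm erg})$, it fails for all sufficiently large $N$.*

*Proof.* By Theorem 6, it suffices to find the sign of $h=\mathcal S-\mathcal G$. By (21), both $h$ and $h'$ vanish at $r_{\rm erg}$, and

$$h''(r(\kappa))=\frac1{v(\kappa)}-\frac1{v(0)}.$$

We therefore study $v$, using $c=1+C$ as the parameter in place of $\kappa$. Put $\Delta=(\beta-1)\rho$. The first two equations of (16) give $B-A=\Delta/c$. Differentiating them gives

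$$\frac{dA}{dc}=-\frac{A(c+A-B)}{cU},\qquad\frac{dB}{dc}=-\frac{B(c+B-A)}{cU}.$$

Now $v=-\log(1-\gamma)$ with $\gamma=AB/[(1+A)(1+B)]$, and

$$\frac{d\log\gamma}{dc}=\frac{\Delta^2-c^3(2+A+B)}{c^3\,U\,(1+A)(1+B)}.\tag{31}$$

By Lemma 4, $c^3(2+A+B)$ increases strictly to infinity. So there are two possibilities. If the numerator of (31) is nonpositive at $c=1$, then $v$ is strictly decreasing. Otherwise $v$ first increases and then decreases to zero.

At $c=1$, (16) gives $U^2=1+2(1+\beta)\rho+\Delta^2$, and the first possibility is the condition $\Delta^2\le1+U$. This always holds when $\beta=1$. When $\beta>1$, it is equivalent to

$$\Delta^3-3\Delta\le2\,\frac{\beta+1}{\beta-1}.\tag{32}$$

Indeed, both conditions hold when $\Delta\le1$, and for $\Delta>1$ one squares $\Delta^2-1\le U$. Equality in (32) has a single positive root. That root is $\omega+1/\omega$ with $\omega^3=(\sqrt\beta+1)/(\sqrt\beta-1)$, because $\omega^3+\omega^{-3}$ equals the right side of (32). Thus the first possibility occurs exactly when $\rho\le\rho_*(\beta)$.

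In that case $h''>0$, and so $h>0$, on $(0,r_{\rm erg})$. This proves (i).

In the other case there is a rate $r_1$ such that $h''<0$ on $(r_1,r_{\rm erg})$ and $h''>0$ on $(0,r_1)$. Hence $h<0$ on $[r_1,r_{\rm erg})$. By (8), $\mathcal S(r)\ge-\kappa r-\Lambda(\kappa,\rho)$ for every $\kappa>0$. By (29) at a fixed $N$, $\Lambda\to-\infty$ as $\kappa\to\infty$. So $h(r)\to\infty$ as $r\to0$. The strictly convex function $h$ on $(0,r_1]$ therefore has exactly one zero, and it is positive to the left of that zero. This proves (ii). ∎

For $\rho\le\rho_*(\beta)$, Theorem 10 gives a design rule valid at every size: the total rate

$$R=Nr_{\rm erg}-\sqrt{2v_{\rm erg}\log(1/\varepsilon)}$$

has outage probability at most $\varepsilon$.

## IV. Analysis of Limiting Cases

### A. Gaussian Region $r\approx r_{\rm erg}$

By (21), $\mathcal S'''(r_{\rm erg})=v'(0)/v_{\rm erg}^3$. This is the quantity $s_{\rm erg}$ plotted in [5], and it corresponds to the leading third cumulant computed in [2], [8]. By (31), it is negative for $\rho<\rho_*(\beta)$ and positive for $\rho>\rho_*(\beta)$.

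Theorem 10 thus shows that this local sign decides whether the Gaussian exponent is safe over the entire lower tail and at every size. For example, $\rho_*(2)\approx3.7$ dB and $\rho_*(4)\approx-1.5$ dB.

### B. Ergodic Limit $\kappa\to0$

For $\kappa\le1/N$, the minimum in (23) is attained at $q=1$, so $d_N(\kappa)=\kappa$. For small $\kappa$, Theorem 8 therefore applies to any two arrays of the same ratio with $N_1<N_2$. Dividing by $\kappa$ and letting $\kappa\to0$ in Theorems 8 and 6 gives, at every SNR,

$$\frac{\mathbb E\,I_{N_1}}{N_1}\ge\frac{\mathbb E\,I_{N_2}}{N_2}\ge r_{\rm erg}.$$

So the ergodic capacity per antenna approaches its large-system value monotonically from above.

### C. Large $\rho$

First take $\kappa=1+\beta-(2j+1)/N$ with an integer $0\le j<N$. The minimizer defining $d_\infty$ is then midway between two grid points of (23), so $N^2(D_N-D)\to1/4$ as $\rho\to\infty$. Hence, for every array, neither the constant $1/4$ in (28) nor the power $1/8$ in (29) can be lowered.

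This limit also shows why (26) and (30) carry no decaying prefactor. Take $M=N=1$ and $r=\log2$, so that $P_{\rm out}=1-e^{-1/\rho}\sim1/\rho$. From (18) and (19),

$$r_{\rm erg}=\log\rho-1+o(1),\qquad2v_{\rm erg}=\log\rho-2\log2+o(1).$$

The right side of (30) is therefore asymptotic to $e^2/\rho$, and the bound (26) lies between it and $P_{\rm out}$. So neither bound can be multiplied by a universal factor that tends to zero as its exponent grows.

In particular, (30) becomes false if its right side is replaced by the Gaussian tail $Q\big(N(r_{\rm erg}-r)/\sqrt{v_{\rm erg}}\big)$. This is so even for square arrays and arbitrarily small outage probabilities.

### D. Small $\rho$ and Real Entries

The assumption of complex entries matters. For real Gaussian entries of variance $1/N$, the mean of $\operatorname{tr}(\mathbf H^T\mathbf H)^2$ is $N\beta(1+\beta)+\beta$, which exceeds the complex value by $\beta$. Expanding (1) gives

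$$\mathbb E\,I_N=Nr_{\rm erg}-\beta\rho^2/2+O(\rho^3).$$

At low SNR, the mean mutual information of a real array therefore lies below its large-system value.

## V. Conclusion

For i.i.d. complex Rayleigh fading and rates below $r_{\rm erg}$, the Coulomb gas exponent of [5] is the worst case over all array sizes of a given shape. It can be used as a rigorous design bound without any finite-size correction. The simpler Gaussian exponent can be used in the same way, over the whole lower tail, exactly up to the SNR in (4).

For one-sided correlation we proved the transform inequality only when the Laplace parameter is a positive integer or at least $N$. We do not know whether it holds for all the remaining parameters, or for correlation at both ends of the link.

## Appendix A: Proof of Lemma 2

Let $\pi(\boldsymbol\lambda)$ be the tilted density. Let $\varphi$ be smooth on $[0,\infty)$, with bounded derivative and $\varphi(0)=0$. Then $\sum_i\int\partial_i(\varphi(\lambda_i)\pi)\,d\boldsymbol\lambda=0$, which reads

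$$\mathbb E_f\Big[\sum_{i,j}\frac{\varphi(\lambda_i)-\varphi(\lambda_j)}{\lambda_i-\lambda_j}+(M-N)\sum_i\frac{\varphi(\lambda_i)}{\lambda_i}\Big]=N\,\mathbb E_f\sum_i\varphi(\lambda_i)\big(1+f'(\lambda_i)\big).\tag{33}$$

The terms with $i=j$ stand for $\varphi'(\lambda_i)$.

For (a), take $\varphi(x)=yx/(y+x)$. Its divided difference at $x,x'$ is $y^2/[(y+x)(y+x')]$. So the double sum equals $N^2(1-n_N(y))^2$, and the next term equals $N^2(\beta-1)(1-n_N(y))$. On the right side, use

$$\frac{\varphi(x)}{z_l+x}=\frac y{y-z_l}\Big(\frac x{z_l+x}-\frac x{y+x}\Big).$$

Dividing by $N^2$ gives (10). The version for $n$ follows by letting $N\to\infty$, because $x/(y+x)$ is bounded and continuous.

For (b), take $\varphi(x)=x$. This gives $\mathbb E_f[N^{-1}\sum_i\lambda_i]=\beta-D_N[f]\le\beta$. The bound on $D_N$ follows from $x/(z_l+x)\le x/z_l$.

For (c), differentiation gives $t\,\partial_t\Lambda_N[f_t]=-D_N[f_t]$, and $\Lambda_N[f_t]\to0$ as $t\to0$. This proves the first formula. By (b), $D_N[f_t]/t$ is bounded uniformly in $N$ and $t$. The second formula follows by dominated convergence. ∎

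## Appendix B: Proof of Lemma 4

*Existence and uniqueness.* Fix $c=1+C\ge1$ and put $m=AB$. The first two equations of (16) say that $cA=\rho-m$ and $cB=\beta\rho-m$. Their positive solutions correspond to the solutions $m\in(0,\rho)$ of

$$c^2=(\rho-m)(\beta\rho-m)/m.$$

The right side decreases from $\infty$ to $0$, with nonzero derivative. So $m$ is a uniquely determined, smooth, decreasing function of $c$, and $cA$ and $cB$ increase with $c$.

The third equation reads $\kappa\rho=C+\frac Cc(cA+cB)$. Its right side vanishes at $C=0$ and has derivative at least one in $C$. This proves the first part of the lemma.

*The slope.* Let $y>z$ be the zero of $\Phi$ from Proposition 3, and let $u=n(y)\in(0,1)$. At this point $\partial_uF=-\frac{y-z}y\Phi(y)=0$. Differentiating the second identity in (15) with respect to $y$ shows that $\partial_yF=0$ there too. Explicitly,

$$\kappa=\frac{y-z}y(1+\beta+y-2u),\qquad u=\frac z{y^2}(1-u)(\beta-u).$$

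Define the positive numbers

$$A=\frac{1-u}y,\qquad B=\frac{\beta-u}y,\qquad C=\frac{y-z}z.$$

The two equations become $\kappa=zC(1+A+B)$ and $u=zAB$. The identities $1=u+yA$ and $\beta=u+yB$ are then the first two equations of (16). So $(A,B,C)$ is the solution of (16), and substitution in (14) gives $D=z^2ABC\,U$.

Since $(u,y)$ is a critical point of $F$ that depends smoothly on the parameters, we may differentiate $F$ with $u$ and $y$ held fixed. This gives

$$-\partial_zD=yAB-u=zABC,\qquad\partial_\kappa D=u=zAB.$$

*The rate and the variance.* Let $\mathcal R$ be the right side of (18), with $A$ and $B$ treated as free variables. At the solution of (16),

$$\partial_A\mathcal R=\frac\beta{1+A}-zB-\frac{\kappa B}{(1+A)(1+A+B)}=\frac{zB}{1+A}\big[(1+A+C)-(1+A)-C\big]=0.$$

In the same way $\partial_B\mathcal R=0$. Along the solution we therefore have $\rho\,\partial_\rho\mathcal R=zAB=\partial_\kappa D$ and $\partial_\kappa\mathcal R=-\ell(A,B)$.

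Since $A\le\rho$ and $B\le\beta\rho$, we have $\partial_\kappa D\le\beta\rho$, and $\mathcal R\to0$ as $\rho\to0$. Differentiating (11) in $\kappa$ now gives $-\partial_\kappa\Lambda=\mathcal R$. This proves (18) and (19).

*The transform.* Let $\mathcal L$ be the sum of the logarithmic terms in (20). At the solution of (16),

$$\partial_A\mathcal L=-z^2BC\Big(1+A+\frac{B+C}2\Big)=-\partial_A\Big[\frac12z^2ABC\,(1+U)\Big].$$

The same holds for $B$ and $C$, by the symmetry among the pairs $(A,1)$, $(B,\beta)$ and $(C,\kappa)$. So $\mathcal M=\mathcal L+\frac12z^2ABC(1+U)$ is stationary in $A$, $B$ and $C$. By (17),

$$\rho\,\partial_\rho\mathcal M=-z^2ABC\,(1+U)=-\rho\,\partial_\rho D-D.$$

Hence $\rho\,\partial_\rho(\mathcal M+D)=-D$. Also $\mathcal M+D\to0$ as $\rho\to0$. Therefore $\Lambda=\mathcal M+D$, which is (20). ∎

## Appendix C: Proof of Lemma 5

*(a)* Put $E=AB+BC+CA$ and $\Pi=(1+A)(1+B)(1+C)=U+E+ABC$. By (16) and (17), $p=zABC$ and

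$$p+1=zA(1+B)(1+C),\quad p+\beta=zB(1+A)(1+C),\quad p+\kappa=zC(1+A)(1+B).$$

Hence $\sqrt{W(p)}=zp\,\Pi$. We also have $z+1+\beta+\kappa=z(U+2E)$ and $D=zpU$. It follows that $D+K(p)=2zp\,\Pi$, which is the first claim of (24).

Consider the polynomial $\Psi(q)=(D+K(q))^2-4W(q)$. It is a cubic with leading coefficient $4z$ and constant term $D^2$, and we have just shown that $\Psi(p)=0$. Its derivative also vanishes at $p$, because

$$\frac{\partial_qW(p)}{\sqrt{W(p)}}=\sqrt{W(p)}\Big(\frac1p+\frac1{p+1}+\frac1{p+\beta}+\frac1{p+\kappa}\Big)=z(\Pi+E+3ABC)=\partial_qK(p).$$

Therefore

$$\Psi(q)=(q-p)^2(4zq+z^2U^2),\tag{34}$$

which is nonnegative for $q\ge0$.

Let $J=U^2+4ABC$, so that $\partial_q^2\Psi(p)=2z^2J$. Differentiate the identity $\partial_q\Psi(p(z))=0$ in $z$. Since $D'+p=0$, the result is $2z^2Jp'+2(D+K(p))=0$. Hence

$$D''=\frac{2\sqrt{W(p)}}{z^2J}>0,\qquad(zD'')^2=\frac{4ABC\,\Pi}{J^2}\sqrt{W(p)}.$$

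Both $4ABC$ and $\Pi$ are at most $J$. This completes (24).

*(b)* Proposition 3 gives $D_N>D>0$. At any point where $p_N\ge0$, equations (22) and (34) therefore give

$$(zD_N''/N)^2>\Psi(p_N)\ge0.$$

So $D_N''\ne0$ wherever $D_N'\le0$.

Suppose that $D_N'\le0$ and $D_N''<0$ at some $z_0$. Then $D_N''$ has no zero to the right of $z_0$, because at the first such zero we would have $D_N'<0$. This forces $D_N\to-\infty$, which is impossible. Thus $D_N''>0$ wherever $D_N'\le0$.

It follows that if $D_N'\ge0$ at some point, then $D_N'>0$ at all later points. This is also impossible, since $0<D_N\le\beta\kappa/z$ by Lemma 2(b). Hence $p_N>0$ and $D_N''>0$ everywhere. Since $D_N+K(p_N)>0$, equation (25) is the positive square root of (22).

*(c)* The limits as $z\to\infty$ follow from $0<D<D_N\le\beta\kappa/z$.

Both $D_N$ and $D$ are monotone in $z$ and bounded by $\kappa$, so they have limits as $z\to0$. By (11), the limit of $D_N$ equals that of $-\Lambda_N/\log\rho$.

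Zheng and Tse [4] proved that $\mathbb P(I_N\le k\log\rho)=\rho^{-d(k)+o(1)}$ for $0<k<N$. Here $d$ is the piecewise linear function equal to $(M-k)(N-k)$ at the integers $0,\dots,N$. Splitting the range of $I_N/\log\rho$ into short intervals gives

$$\mathbb E\,e^{-sI_N}=\rho^{-\min_{0\le k\le N}(d(k)+sk)+o(1)}.$$

The minimum is attained at an integer. With $s=\kappa N$, this shows that $D_N\to d_N(\kappa)$.

For $D$, take $y=\sqrt z$ in (15). As $z\to0$, $F(u,\sqrt z)$ converges to $\kappa u+(1-u)(\beta-u)$, uniformly for $u\in[0,1]$. Hence $D(0+)\ge d_\infty(\kappa)$. On the other hand, $D(0+)\le d_N(\kappa)$ for every array of ratio $\beta$, and $d_N\to d_\infty$ as $N\to\infty$. So $D(0+)=d_\infty(\kappa)$. ∎
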